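\documentclass{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\ranking}{ranking}
\DeclareMathOperator{\dist}{dist}
\newcommand{\sargmax}{\argmax^{(\eps)}}
\newcommand{\stopk}{\textnormal{top-$k$}^{(\eps)}}
\newcommand{\sranking}{\ranking^{(\eps)}}

\title{A short proof of assumption-free stability for ranking problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the stability guarantees of Liang, Soloff, Barber, and Willett for two set-valued ranking operators, the \emph{inflated top-$k$} and the \emph{inflated full ranking}. These guarantees rest on the fact that nearby score vectors always produce overlapping outputs, however many items are ranked. The existing proofs reduce this fact to an earlier theorem on the inflated argmax. We give a short proof from the definitions: given two nearby score vectors, we write down a third vector and check that its ordinary ranking is accepted by both. This one construction proves both guarantees with their original constants, and it also reproves the theorem on the inflated argmax. The only norm estimate needed is $\|a-b\|^2\le\|a\|^2+\|b\|^2$ for nonnegative vectors $a,b$, so the argument extends to every $\ell_s$ norm with $1\le s<\infty$.
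\end{abstract}

\section{Introduction}

A ranking learned from data can change when a single observation is deleted, since an arbitrarily small change in the scores can reverse a near-tie. \citet{liang2025} address this by letting the output be a set: possibly more than $k$ items for top-$k$ selection, and possibly more than one permutation for full ranking. Their two main theorems show that their operators turn stable scores into stable rankings, with no separation condition and no dependence on the number of items.

Both theorems were derived from a result of \citet{soloff2024} on selecting a single item. In this paper, we obtain all three results from one elementary construction.

\subsection{Problem setting}

There are $L$ items, indexed by $[L]=\{1,\dots,L\}$. A ranking is a permutation $\pi\in\mathcal{S}_L$, where $\pi(\ell)$ is the item in position $\ell$. The procedures we study have two stages.
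\begin{description}
\item[Step 1:] a learning algorithm $\ca$ turns a dataset $\cd\in\mathcal{Z}^n$ into scores $\ca(\cd)\in\R^L$.
\item[Step 2:] a ranking operator turns these scores into a set of items or a set of permutations.
\end{description}
Let $\cd^{\setminus i}$ be $\cd$ without its $i$th observation, and let $\|\cdot\|$ be the Euclidean norm. The algorithm $\ca$ has \emph{$(\eps,\delta)$-stability at sample size $n$} if
\begin{equation}\label{eq:scores}
\frac1n\sum_{i=1}^n\mathbf{1}\left\{\|\ca(\cd)-\ca(\cd^{\setminus i})\|\ge\eps\right\}\le\delta
\quad\text{for all }\cd\in\mathcal{Z}^n.
\end{equation}
The task is therefore to show that Step 2 gives overlapping outputs on any $w,v\in\R^L$ with $\|w-v\|<\eps$. Throughout, $\eps>0$ is fixed, and we call
\[\gamma=\eps/\sqrt2\]
the \emph{margin}.

\subsection{Our contributions}

We exhibit the overlap explicitly (Lemma~\ref{lem:main}). It is found by moving one of the two score vectors part of the way toward their coordinatewise minimum, and then sorting. The main theorems of \citet{liang2025}, restated as Theorems~\ref{thm:topk} and~\ref{thm:ranking}, follow by reading off the definitions. The entire proof is in Appendices~\ref{app:lemma}--\ref{app:ranking}, and it invokes no earlier result. As a by-product, we extend the guarantees to $\ell_s$ norms (Proposition~\ref{prop:norms}).

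\section{A unified argument for stable ranking}

We first recall the two notions of stability introduced by \citet[Defns.~1 and~2]{liang2025}.

\begin{definition}[Stability for top-$k$ selection and for full ranking]\label{def:stability}
A map $f$ from datasets to subsets of $[L]$ of size at least $k$ has top-$k$ stability $\delta$ at sample size $n$ if
\[\frac1n\sum_{i=1}^n\mathbf{1}\left\{|f(\cd)\cap f(\cd^{\setminus i})|\ge k\right\}\ge1-\delta
\quad\text{for all }\cd\in\mathcal{Z}^n.\]
A map $f$ from datasets to subsets of $\mathcal{S}_L$ has full ranking stability $\delta$ at sample size $n$ if
\[\frac1n\sum_{i=1}^n\mathbf{1}\left\{f(\cd)\cap f(\cd^{\setminus i})\ne\varnothing\right\}\ge1-\delta
\quad\text{for all }\cd\in\mathcal{Z}^n.\]
\end{definition}

\subsection{From two score vectors to one ranking}

Both guarantees will come from the following lemma. It provides a ranking in which any given item can be made to beat all later items by the margin $\gamma$, using a small perturbation of $w$, and equally using a small perturbation of $v$.

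\begin{lemma}[A common ranking]\label{lem:main}
Let $w,v\in\R^L$ satisfy $\|w-v\|<\eps$. There is a permutation $\pi\in\mathcal{S}_L$ with the following property. For each $\ell\in[L]$, there exist $x,y\in\R^L$ such that $\|x-w\|<\eps$, $\|y-v\|<\eps$, and
\begin{equation}\label{eq:margin}
x_{\pi(\ell)}\ge x_{\pi(\ell')}+\gamma
\quad\text{and}\quad
y_{\pi(\ell)}\ge y_{\pi(\ell')}+\gamma
\qquad\text{for all }\ell'>\ell.
\end{equation}
\end{lemma}

The idea is as follows. Each of $w$ and $v$ has a budget of $\eps^2=2\gamma^2$ in squared distance. Lowering both to their coordinatewise minimum costs $\|w-v\|^2<2\gamma^2$ in total, so for one of them, say $v$, it costs less than half of the budget. We lower $v$ all the way, and we lower $w$ only part of the way, to a vector $z$ that it can reach with less than half of its budget. What remains for $w$ is enough to raise one item by $\gamma$. What remains for $v$ is enough to raise the same item at least as high. The ranking $\pi$ is the one that sorts $z$.

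\subsection{The inflated top-\texorpdfstring{$k$}{k} method}

For $u\in\R^L$, let $u_{(1)}\ge\dots\ge u_{(L)}$ be its sorted entries. We set $u_{(L+1)}=-\infty$, so that all items are selected in the trivial case $k=L$.

\begin{definition}[Inflated top-$k$; \citealp{liang2025}]\label{def:topk}
For $k\in[L]$ and $w\in\R^L$, let
\[\stopk(w)=\left\{j\in[L]:\dist(w,C_j^{\eps,k})<\eps\right\},
\qquad
C_j^{\eps,k}=\left\{u\in\R^L:u_j\ge u_{(k+1)}+\gamma\right\},\]
where $\dist(w,C)=\inf_{u\in C}\|w-u\|$.
\end{definition}

The case $k=1$ is the \emph{inflated argmax} of \citet{soloff2024}, written $\sargmax$. Thus $j\in\sargmax(w)$ exactly when some $u$ with $\|u-w\|<\eps$ has $u_j\ge u_i+\gamma$ for all $i\ne j$.

\paragraph{Stability guarantee:}
The first result is Theorem~4 of \citet{liang2025}.

\begin{theorem}\label{thm:topk}
Let $n\ge2$ and $k\in[L]$. If $\ca$ satisfies~\eqref{eq:scores}, then $\stopk\circ\ca$ has top-$k$ stability $\delta$ at sample size $n$.
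\end{theorem}

The proof checks that the items $\pi(1),\dots,\pi(k)$ from Lemma~\ref{lem:main} are selected at both $w$ and $v$, so that
\begin{equation}\label{eq:overlap-topk}
\|w-v\|<\eps\ \Longrightarrow\ \left|\stopk(w)\cap\stopk(v)\right|\ge k.
\end{equation}
For $k=1$, this implication is Theorem~9 of \citet{soloff2024}.

\subsection{The inflated full ranking method}

\begin{definition}[Inflated full ranking; \citealp{liang2025}]\label{def:ranking}
For $w\in\R^L$, let
\[\sranking(w)=\left\{\pi\in\mathcal{S}_L:1\in\sargmax\big((w_{\pi(\ell)},\dots,w_{\pi(L)})\big)\text{ for all }\ell\in[L]\right\}.\]
\end{definition}

\paragraph{Stability guarantee:}
The second result is Theorem~8 of \citet{liang2025}.

\begin{theorem}\label{thm:ranking}
Let $n\ge2$. If $\ca$ satisfies~\eqref{eq:scores}, then $\sranking\circ\ca$ has full ranking stability $\delta$ at sample size $n$.
\end{theorem}

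This time, the permutation $\pi$ from Lemma~\ref{lem:main} is itself the common element, so that
\begin{equation}\label{eq:overlap-ranking}
\|w-v\|<\eps\ \Longrightarrow\ \sranking(w)\cap\sranking(v)\ne\varnothing.
\end{equation}

\subsection{Extending the guarantees to other norms}

Since we never compute the distance to $C_j^{\eps,k}$, the argument is not tied to Euclidean geometry.

\begin{prop}\label{prop:norms}
Let $1\le s<\infty$, and use the $\ell_s$ norm in place of the Euclidean norm throughout. With margin $\gamma=2^{-1/s}\eps$, Lemma~\ref{lem:main}, the implications \eqref{eq:overlap-topk} and~\eqref{eq:overlap-ranking}, and Theorems~\ref{thm:topk} and~\ref{thm:ranking} all remain true. With any larger margin, \eqref{eq:overlap-topk} and~\eqref{eq:overlap-ranking} fail already for $L=2$ and $k=1$.
\end{prop}

\section{Examples}

One might hope to find a common ranking by sorting the coordinatewise minimum of $w$ and $v$, or their midpoint. The following examples, which the proofs do not use, show that neither choice works. Take $\eps=\sqrt2$, so that $\gamma=1$, and let
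\[w=(7/5,c,c,c),\qquad v=(0,c,c,c),\qquad \|w-v\|=7/5<\eps.\]

\paragraph{The minimum fails.}
Let $c=1/3$. If $j\ne1$ and $u\in C_j^{\eps,1}$, then $(u-w)_j-(u-w)_1\ge31/15>2$, and hence $\|u-w\|>\sqrt2$. Every permutation in $\sranking(w)$ therefore puts item 1 first. The coordinatewise minimum, which equals $v$, puts it last.

\paragraph{The midpoint fails.}
Let $c=2/3$. If $u\in C_1^{\eps,1}$, then the inner product of $u-v$ with $(3,-1,-1,-1)$ is at least $5$, and hence $\|u-v\|^2\ge25/12>2$. No permutation in $\sranking(v)$ therefore puts item 1 first. The midpoint does, since $7/10>2/3$.

\paragraph{The construction succeeds.}
In both cases, the proof of Lemma~\ref{lem:main} with $r=1.41$ sorts the vector $z=(0.407\ldots,c,c,c)$. This puts item 1 first when $c=1/3$ and last when $c=2/3$.

\section{Discussion}

We close by comparing the argument with earlier work and noting a question that it leaves open.

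\subsection{Related work}

The ranking operators, the stability notions, Theorems~\ref{thm:topk} and~\ref{thm:ranking}, and their reduction to \eqref{eq:overlap-topk} and~\eqref{eq:overlap-ranking} are due to \citet{liang2025}. To prove~\eqref{eq:overlap-topk}, they use the rearrangement inequality to express the inflated top-$k$ through the inflated argmax (their Prop.~6), rewrite it as a union over subvectors (their Lemma~13), and argue by contradiction. They prove~\eqref{eq:overlap-ranking} by a separate induction on positions. Both arguments take the case $k=1$ as given. Their Prop.~11 also shows that a common ranking yields $k$ common items for every $k$.

The case $k=1$, and the strategy of deducing stability from an overlap property, are due to \citet[Thm.~9 and Prop.~5]{soloff2024}. Their proof goes through an exact threshold description of the inflated argmax, obtained by projecting onto $C_j^{\eps,1}$; a closed form for the threshold is given in their Prop.~11.\footnote{This summary of the argument in their Appendix~A is from recollection. Nothing in our proofs depends on it.} Like that projection, our perturbations raise one coordinate and lower others. However, they depend on $w$ and $v$ jointly and need only be feasible, so there is no optimization problem to solve. The same paper observes that the fixed-margin rule $\{j:w_j>\max_i w_i-\gamma\}$ also has the overlap property. That rule returns a superset of the inflated argmax (their Prop.~20), so the observation does not give the results above.

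\citet{adrian2024} apply the guarantee for the inflated argmax to model selection, and \citet{edelhertz2026} evaluate the operator empirically. We are not aware of another proof of~\eqref{eq:overlap-topk} or~\eqref{eq:overlap-ranking}, or of an earlier use of the construction in Lemma~\ref{lem:main}. The sharpness example in Proposition~\ref{prop:norms} adapts the coordinate swap from the optimality proofs of \citet{liang2025}.

\subsection{Summary and future directions}

Two score vectors at distance less than $\eps$ share a ranking that can be found with a single sort. Verifying this takes two distance bounds and two margin bounds, and these replace both the theorem on the inflated argmax and the reductions to it. The proof uses the fact that a power of the norm is additive over disjoint sets of coordinates. It would be interesting to determine the best margin for permutation-invariant norms without this property.

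\begin{thebibliography}{4}

\bibitem[Adrian et~al.(2024)]{adrian2024}
Adrian, M., Soloff, J.~A., and Willett, R. (2024).
\newblock Stabilizing black-box model selection with the inflated argmax.
\newblock arXiv:2410.18268.

\bibitem[Edelhertz et~al.(2026)]{edelhertz2026}
Edelhertz, B., Nguyen, S.~D., and McCormick, T.~H. (2026).
\newblock Evaluating ensemble methods for algorithmic stability under data perturbations.
\newblock \emph{Transactions on Machine Learning Research}. arXiv:2611.33375.

\bibitem[Liang et~al.(2025)]{liang2025}
Liang, R., Soloff, J.~A., Barber, R.~F., and Willett, R. (2025).
\newblock Assumption-free stability for ranking problems.
\newblock arXiv:2506.02257.

\bibitem[Soloff et~al.(2024)]{soloff2024}
Soloff, J.~A., Barber, R.~F., and Willett, R. (2024).
\newblock Building a stable classifier with the inflated argmax.
\newblock \emph{Advances in Neural Information Processing Systems}, 37. arXiv:2405.14064.

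\end{thebibliography}

\appendix

\section{Proofs of theoretical results}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

After rescaling, we may assume that $\gamma=1$ and $\eps^2=2$. Let $m$ be the coordinatewise minimum of $w$ and $v$, and write $w=m+p$ and $v=m+q$. The vectors $p,q$ are nonnegative and have disjoint supports, so
\[\|p\|^2+\|q\|^2=\|w-v\|^2<2.\]
The lemma is symmetric in $w$ and $v$, so we may assume that $\|q\|<1$. Then both $1$ and $\|p\|^2$ are smaller than $2-\|q\|^2$, and we can choose $r$ with
\[r>\max\{1,\|p\|\}\qquad\text{and}\qquad r^2+\|q\|^2<2.\]
Let $\pi$ sort the vector
\[z=w-p/r\]
in nonincreasing order, breaking ties arbitrarily. Given $\ell\in[L]$, let $j=\pi(\ell)$, let $e_j$ be the $j$th standard basis vector, and set
\[x=z+e_j,\qquad y=m+re_j.\]

\emph{Distances.} Since $\|a-b\|^2\le\|a\|^2+\|b\|^2$ for nonnegative vectors $a,b$,
\begin{align*}
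\|x-w\|^2&=\|e_j-p/r\|^2\le1+\|p\|^2/r^2<2,\\
\|y-v\|^2&=\|re_j-q\|^2\le r^2+\|q\|^2<2.
\end{align*}

\emph{Margins.} The entries of $p/r$ lie in $[0,1]$, so those of $z-m=(r-1)\,p/r$ lie in $[0,r-1]$. If $i=\pi(\ell')$ with $\ell'>\ell$, then $i\ne j$ and $z_j\ge z_i$. Hence
\begin{align*}
x_j-x_i&=z_j+1-z_i\ge1,\\
y_j-y_i&=m_j+r-m_i\ge z_j+1-z_i\ge1,
\end{align*}
which is~\eqref{eq:margin}.\qed

\subsection{Proof of Theorem~\ref{thm:topk}}\label{app:topk}

Let $\|w-v\|<\eps$, and take $\pi$ from Lemma~\ref{lem:main}. Fix $\ell\le k$, put $j=\pi(\ell)$, and take the corresponding $x,y$. By~\eqref{eq:margin}, at most $\ell\le k$ entries of $x$ exceed $x_j-\gamma$. Hence $x_{(k+1)}\le x_j-\gamma$, that is, $x\in C_j^{\eps,k}$. Since $\|x-w\|<\eps$, we have $j\in\stopk(w)$. In the same way, $y$ shows that $j\in\stopk(v)$. Both sets therefore contain $\pi(1),\dots,\pi(k)$, which proves~\eqref{eq:overlap-topk}. Taking $v=w$ shows that every output has size at least $k$, as Definition~\ref{def:stability} requires.

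For any $\cd\in\mathcal{Z}^n$, condition~\eqref{eq:scores} gives at least $(1-\delta)n$ indices $i$ with $\|\ca(\cd)-\ca(\cd^{\setminus i})\|<\eps$. Applying~\eqref{eq:overlap-topk} to each of them proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:ranking}}\label{app:ranking}

Let $\|w-v\|<\eps$, and take $\pi$ from Lemma~\ref{lem:main}. Fix $\ell\in[L]$ and take the corresponding $x,y$. The subvector $(x_{\pi(\ell)},\dots,x_{\pi(L)})$ is at distance at most $\|x-w\|<\eps$ from $(w_{\pi(\ell)},\dots,w_{\pi(L)})$. By~\eqref{eq:margin}, its first entry exceeds each of the others by at least $\gamma$. Hence $1\in\sargmax((w_{\pi(\ell)},\dots,w_{\pi(L)}))$. As $\ell$ was arbitrary, $\pi\in\sranking(w)$. In the same way, the vectors $y$ show that $\pi\in\sranking(v)$, which proves~\eqref{eq:overlap-ranking}.

Applying~\eqref{eq:overlap-ranking} to the at least $(1-\delta)n$ indices $i$ with $\|\ca(\cd)-\ca(\cd^{\setminus i})\|<\eps$ proves the theorem.\qed

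\subsection{Proof of Proposition~\ref{prop:norms}}

Let $\gamma_0=2^{-1/s}\eps$. For $\gamma=\gamma_0$, rescale so that $\gamma=1$ and $\eps^s=2$, and repeat Appendix~\ref{app:lemma} with each exponent $2$ replaced by $s$. Apart from homogeneity, that proof uses three facts, all of which hold coordinate by coordinate:
\begin{itemize}
\item $\|p-q\|_s^s=\|p\|_s^s+\|q\|_s^s$ when $p,q$ have disjoint supports;
\item $\|a-b\|_s^s\le\|a\|_s^s+\|b\|_s^s$ for nonnegative $a,b$, because $|a_i-b_i|\le\max\{a_i,b_i\}$;
\item $p_i\le\|p\|_s$ for every $i$.
\end{itemize}
Deleting coordinates does not increase the $\ell_s$ norm, so Appendices~\ref{app:topk} and~\ref{app:ranking} apply unchanged.

For $\gamma>\gamma_0$, choose $t\in(0,\gamma_0)$ with $t+\gamma\ge2\gamma_0$, and let $w=(t,0)$ and $v=(0,t)$. Then $\|w-v\|_s=2^{1/s}t<\eps$. If $u_2\ge u_1+\gamma$, then $(u-w)_2-(u-w)_1\ge t+\gamma$, and H\"older's inequality gives
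\[\|u-w\|_s\ge2^{1/s-1}\|u-w\|_1\ge2^{1/s-1}(t+\gamma)\ge\eps.\]
Thus $2\notin\sargmax(w)$, and by symmetry $1\notin\sargmax(v)$. These two sets are disjoint, so~\eqref{eq:overlap-topk} fails for $k=1$. The first item of a common ranking would lie in both sets, so~\eqref{eq:overlap-ranking} fails as well.\qed

\end{document}
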